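# ADAPTIVE MATRIX STEP ADJUSTMENT FOR ACCELERATED STOCHASTIC MINIMIZATION OF CONVEX RAVINE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

> An accelerated quasigradient algorithm with a matrix step is constructed for unconstrained convex minimization, given a bound on the distance to a minimum point. Its rate is governed by the smoothness of the function in any norm $(v,Qv)^{1/2}$ with $Q\succeq I$, although $Q$ is unknown and the distance remains Euclidean. The price is $O(B)$ extra iterations, where $B=\max\{1,\ln\det Q\}$. For unbiased noise of finite variance, $B$ times the largest directional variance is also added to the variance. With exact gradients and Hessians bounded by one matrix, the resulting complexity is optimal among deterministic methods, up to absolute constants, for every spectrum of that matrix. For an unsmooth ravine whose steep directions form a fixed unknown subspace, the bound is logarithmic in the steepness and independent of the number of variables.

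Mirzoakhmedov and Uryas'ev [1] adjust the step of the stochastic quasigradient method by means of the scalar product of a quasigradient and a displacement. They name two difficulties that their scheme leaves unresolved: unsmooth functions and ravines. We ask how many iterations a ravine really costs, and construct a matrix step adjustment, driven by scalar products of the same kind, that deals with both difficulties.

Let $R$ bound the distance to a minimum point, let $L$ and $M$ be the constants of the smooth and unsmooth parts of a convex function, and let $\sigma^2$ bound the noise variance. The classical number of quasigradients needed for accuracy $\varepsilon$ is of order $R\sqrt{L/\varepsilon}+(M^2+\sigma^2)R^2/\varepsilon^2$; see [2–4]. A single steep direction makes $L$ or $M$ large. Theorem 1 replaces this bound by

$$B+R\sqrt{L/\varepsilon}+(M^2+\sigma^2+B\sigma_1^2)R^2/\varepsilon^2,\qquad B=\max\{1,\ln\det Q\}.$$

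Here $L$ and $M$ are measured in the norm of an arbitrary unknown matrix $Q\succeq I$, and $\sigma_1^2$ bounds the variance in each direction. Ordinary preconditioning does not give this bound even for known $Q$, since it replaces $R$ by the distance in the $Q$-norm.

There are two main consequences. First, suppose that the gradients are exact and all Hessians are bounded by one matrix with eigenvalues $\lambda_i$. Then the deterministic complexity is, up to absolute constants,

$$1+\inf_{L>0}\Big\{\sum_i\ln_+(\lambda_i/L)+R\sqrt{L/\varepsilon}\Big\}$$

(Theorem 2). In particular, a bound on the trace of this matrix gives the rate $N^{-3}$ in every dimension, in place of Nesterov's $N^{-2}$. Second, suppose that the function is smooth only along an unknown subspace of codimension $r$. Then the cost of the remaining $r$ directions, which is $r$ times a logarithm, is added to the accelerated term $R\sqrt{L/\varepsilon}$ and does not multiply it (Theorem 3).

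Matrix steps for ravines go back to Shor [5], and a stochastic variable metric algorithm was given by Uryas'ev [6]. The online scaling methods of [7, 8] learn a preconditioner for smooth functions; the cost of learning in [7] is polynomial in the Euclidean smoothness constant. Bounds that depend on the whole spectrum are classical for conjugate gradients on quadratic functions [9], and are extended in [10] to functions with a Lipschitz Hessian. Problems in which the smoothness norm does not match the feasible set are studied in [11]. Our problem would be of that type if the matrix were known.

Cutting-plane methods [12–14] depend logarithmically on the steepness, at a cost proportional to the dimension; see [15] for dimension-adaptive certificates. Our contribution lies in the combination of this dependence with acceleration and noise. For a known splitting of the variables, [16] nests an accelerated method inside a cutting-plane method, and the two complexities multiply. A stochastic cutting-plane method, with a bound involving the full dimension, is given in [17].

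Several tools below are borrowed: rank-one updates and the determinant estimate from the online Newton method [18], extrapolation by the previous gradient [19, 20], and evaluation of gradients at averaged points [21, 22]. The discarding of old cuts is familiar from [12]. The lower bound combines a resisting oracle [2] with smoothing, as in [23].

**1. Informal justification of the matrix step adjustment.** The remarks in this section are not used in the proofs.

In a ravine, a scalar step multiplier has to suit the steepest direction. We therefore let each quasigradient $\xi^l$ shorten the later steps in its own direction only:

$$w^{s+1}=w^s-H_s^{-1}a^s,\qquad a^s=\rho_s\xi^s,\qquad H_s=\alpha I+\sum_{l\in S_s}a^l(a^l)^T .$$

Consider half the squared $H_s$-distance from $w^s$ to a minimum point $x^*$, and put $v=(a^l,w^{l+1}-x^*)$. Step $l$ reduces this quantity by about $v$, while the new term of the matrix increases it by $v^2/2$. On the wall of a ravine $v$ may be large, and then the loss exceeds the gain.

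For this reason the shortening is made temporary. We accumulate the products

$$p=\rho_l\sum_{s>l}(\xi^l,w^s-w^{s+1})$$

and remove $l$ from $S_s$ as soon as $|p|\ge 1/4$. The removal returns $(v-p)^2/2$, so the net loss is $pv-p^2/2$. This is linear in $v$. Its only effect is that the multiplier $\rho_l$ is corrected, in retrospect, by the factor $1-p$.

Acceleration needs the weight of a quasigradient at the time when it is observed, before $p$ is known. We compensate by a second adjustment, of the kind proposed in [1]. The weight is increased if the new quasigradient indicates that the minimum along the last displacement has not been passed, and is reduced otherwise.

**2. The algorithm and sufficient conditions for a given accuracy.** Let $f$ be a finite convex function on $\mathbb R^n$ with a minimum point $x^*$, where $\|x^0-x^*\|\le R$. Put $X=\{x:\|x-x^0\|\le4R\}$.

At a point $y^s$ we observe $\xi^s=g^s+\zeta^s$, where $g^s\in\partial f(y^s)$. Let $\mathcal F_s$ be increasing σ-algebras such that $\xi^0,\dots,\xi^{s-1}$ and $g^s$ are $\mathcal F_s$-measurable. We assume that

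$$\mathrm E(\zeta^s|\mathcal F_s)=0,\qquad \mathrm E(\|\zeta^s\|^2|\mathcal F_s)\le\sigma^2,\qquad \mathrm E(\zeta^s(\zeta^s)^T|\mathcal F_s)\preceq\sigma_1^2I. \tag{2.1}$$

One can always take $\sigma_1=\sigma$. For noise with scalar covariance matrix one can take $\sigma_1^2=\sigma^2/n$.

The inputs are $x^0$, $R$, an accuracy $\varepsilon>0$, a number $B\ge1$ and a positive integer $N$. Put

$$\eta=\frac1{32},\qquad \alpha=\frac{44B}{R^2},\qquad \beta=\frac{400B}{\varepsilon N^2}.$$

*Algorithm.* Initially $s=0$, $w^0=x^0$, $A_0=0$, $S_0=\emptyset$, $k_0=1$ and $\xi^{-1}=0$.

Step 1. Form the matrix and the multiplier function (with $\eta/0=\infty$):

$$H_s=\alpha I+\sum_{l\in S_s}a^l(a^l)^T,\quad |v|_s=(v,H_s^{-1}v)^{1/2},\quad \beta_s=k_s\beta,\quad \varrho_s(v)=\min\{\beta_s,\eta/|v|_s\}.$$

Step 2. Find the trial point:

$$h^s=\varrho_s(\xi^{s-1})\xi^{s-1},\qquad z^s=w^s-H_s^{-1}h^s,\qquad y^s=\frac{A_sx^s+2\beta_sz^s}{A_s+2\beta_s}.$$

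Step 3. Observe $\xi^s$ at $y^s$ and put

$$\rho_s=\varrho_s(\xi^s),\qquad a^s=\rho_s\xi^s,\qquad \bar w^s=w^s-H_s^{-1}a^s.$$

Step 4. Adjust the weight and average. Let $q_s$ be the projection of the number $8(a^s,y^s-z^s)$ onto $[-1/2,1/2]$, and put

$$\pi_s=\frac{(1+q_s)\rho_sA_s}{2\beta_s},\qquad A_{s+1}=A_s+\frac{\rho_s}2,\qquad x^{s+1}=\frac{(A_s-\pi_s)x^s+(\pi_s+\rho_s/2)y^s}{A_{s+1}}.$$

Step 5. Adjust the matrix. If $\|\bar w^s-x^0\|\le3R$, put

$$w^{s+1}=\bar w^s,\qquad S_{s+1}=\{l\in S_s\cup\{s\}:\ |(a^l,\bar w^l-\bar w^s)|<1/4\}.$$

Otherwise make a *restart*: $w^{s+1}=x^0$, $S_{s+1}=\emptyset$.

Step 6. Call the iteration *full* if $\rho_s=\beta_s$, and *short* otherwise. Put $k_{s+1}=k_s+1$ after a full iteration and $k_{s+1}=k_s$ after a short one. Stop after the $N$-th full iteration; otherwise increase $s$ by one and return to Step 1.

Let $T$ be the total number of iterations. The output is $x^T$. For a symmetric matrix $Q\succeq I$ write $\|v\|_Q^2=(v,Qv)$ and $\|v\|_*^2=(v,Q^{-1}v)$.

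**Theorem 1.** *There is an absolute integer constant $C$ with the following property. Let (2.1) hold, and suppose that for some $Q\succeq I$ and $L,M\ge0$*

$$f(x+v)+f(x-v)-2f(x)\le L\|v\|_Q^2+2M\|v\|_Q,\qquad x\in X,\ v\in\mathbb R^n, \tag{2.2}$$

$$B\ge\max\{1,\ln\det Q\},\qquad N\ge C\max\Big\{B,\ R\sqrt{\frac L\varepsilon},\ \frac{(M^2+\sigma^2+B\sigma_1^2)R^2}{\varepsilon^2}\Big\}. \tag{2.3}$$

*Then*

$$\mathrm E\,T\le2N,\qquad \mathrm E f(x^T)-f(x^*)\le\varepsilon .$$

*Proof.* By construction $|a^s|_s\le\eta$ and $|h^s|_s\le\eta$, and $|a^s|_s=\eta$ at a short iteration. We have $\|w^s-x^0\|\le3R$ and $\|z^s-w^s\|\le\eta/\sqrt\alpha\le R$. Since $0\le\pi_s\le3A_s/4$, the point $x^{s+1}$ lies on the segment $[x^s,y^s]$. Hence all the points $z^s,y^s,x^s$ lie in $X$. Put

$$u_s=(a^s,z^s-x^*),\qquad \kappa_s=\min\{\rho_s,\rho_{s-1}\},\qquad d^s=\kappa_s(\xi^s-\xi^{s-1}),$$

the last two for $s\ge1$. We need three lemmas, each of which holds for every realization of the noise.

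**Lemma 1.** *For every finite $t\le T$ there are numbers $p_0,\dots,p_{t-1}\in[-1/2,1/2]$ such that*

$$\sum_{s=0}^{t-1}\Big[(1-p_s)u_s+\frac{p_s^2}8+\frac{|a^s|_s^2}6\Big]\le88B+\frac{17}\alpha\sum_{s=1}^{t-1}\|d^s\|_*^2. \tag{2.4}$$

*Proof.* The restarts divide $\{0,\dots,t-1\}$ into cycles. Fix a cycle $\{s_0,\dots,s_1\}$. Sums below run over this cycle.

For $l$ in the cycle, let $l^+$ be the first $s\in[l,s_1]$ with $|(a^l,\bar w^l-\bar w^s)|\ge1/4$, or $s_1$ if there is none. Put

$$p_l=(a^l,\bar w^l-\bar w^{l^+}).$$

Within the cycle, $l\in S_s$ exactly when $l<s\le l^+$. For such $s$ we have $H_s\succeq a^l(a^l)^T$, so $|a^l|_s\le1$ and

$$|(a^l,\bar w^{s-1}-\bar w^s)|=|(a^l,H_s^{-1}a^s)|\le\eta .$$

Therefore $|p_l|\le1/4+\eta\le1/2$.

Put $e_s=|a^s-h^s|_s$. Steps 2 and 3 give the identity

$$\tfrac12\|\bar w^s-x^*\|_{H_s}^2-\tfrac12\|w^s-x^*\|_{H_s}^2=-u_s+\tfrac12e_s^2-\tfrac12|h^s|_s^2 .$$

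Sum it over the cycle. The left side telescopes separately for each term of $H_s$. With $v_l=(a^l,\bar w^l-x^*)$, the term $a^l(a^l)^T$ contributes $\frac12(v_l-p_l)^2-\frac12v_l^2$. Thus

$$\sum_s\Big[u_s-p_sv_s+\frac{p_s^2}2+\frac{|h^s|_s^2}2-\frac{e_s^2}2\Big]=\Theta,\qquad \Theta=\frac\alpha2\big(\|x^0-x^*\|^2-\|\bar w^{s_1}-x^*\|^2\big).$$

We have $|u_s-v_s|=|(a^s,H_s^{-1}(a^s-h^s))|\le\eta e_s$, whence

$$-p_sv_s\ge-p_su_s-p_s^2/4-\eta^2e_s^2.$$

Also $|a^s|_s^2\le3|h^s|_s^2+\frac32e_s^2$. Since $\frac12+\frac14+\eta^2\le1$, we obtain

$$\sum_s\Big[(1-p_s)u_s+\frac{p_s^2}4+\frac{|a^s|_s^2}6\Big]\le\Theta+\sum_se_s^2. \tag{2.5}$$

Call $s$ *regular* if $s>s_0$, $|p_s|<1/4$ and $|p_{s-1}|<1/4$. At most $1+32\sum p_s^2$ indices are irregular, and always $e_s^2\le4\eta^2=1/256$. Hence

$$\sum_{s\ \text{irregular}}e_s^2\le1+\frac18\sum_sp_s^2. \tag{2.6}$$

Now let $s$ be regular. For any vectors $\xi,\xi'$ with $\rho=\varrho_s(\xi)\le\rho'=\varrho_s(\xi')$ we have

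$$|\rho\xi-\rho'\xi'|_s\le2\rho|\xi-\xi'|_s .$$

This is clear if $\rho=\rho'$. Otherwise $\rho|\xi|_s=\eta\ge\rho'|\xi'|_s$, so that $(\rho'-\rho)|\xi'|_s\le\rho(|\xi|_s-|\xi'|_s)$, and the triangle inequality applies.

Further, $\beta_s\le2\beta_{s-1}$ and $H_s\preceq H_{s-1}+a^{s-1}(a^{s-1})^T\preceq(1+\eta^2)H_{s-1}$. Hence $\varrho_s(\xi^{s-1})\le2\rho_{s-1}$, and therefore $e_s\le4|d^s|_s$.

Introduce the matrices

$$K_s=\alpha I+\frac14\sum_{l<s,\ l\ \text{regular}}d^l(d^l)^T.$$

We have $d^l(d^l)^T\preceq2a^l(a^l)^T+2a^{l-1}(a^{l-1})^T$. If $l<s$ is regular, then $l^+=(l-1)^+=s_1$, so both $l$ and $l-1$ belong to $S_s$. Each index is used at most twice, and so $K_s\preceq H_s$. With $\tau_s=\frac14(d^s,K_s^{-1}d^s)$ we get

$$e_s^2\le\min\{1,64\tau_s\}\le65\ln(1+\tau_s)=65\ln\frac{\det K_{s+1}}{\det K_s}.$$

For any matrix $W\succeq0$,

$$\ln\det(I+W)\le\ln\det(Q+W)\le\ln\det Q+\operatorname{tr}(Q^{-1}W).$$

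Applying this with $I+W=K_{s_1+1}/\alpha$ gives

$$\sum_{s\ \text{regular}}e_s^2\le65B+\frac{17}\alpha\sum_{s>s_0}\|d^s\|_*^2. \tag{2.7}$$

By (2.5)–(2.7), inequality (2.4) holds for the cycle with $\Theta+66B$ in place of $88B$. If the cycle ends in a restart, then $\|\bar w^{s_1}-x^*\|\ge2R$, so $\Theta\le-\frac32\alpha R^2=-66B$. Only the last cycle can end otherwise, and for it $\Theta\le22B$. Summation over the cycles proves the lemma.

Introduce the notation

$$\Delta_s=f(x^s)-f(x^*),\qquad \chi_s=(\zeta^s,y^s-x^*),\qquad \psi_s=(\zeta^s,z^s-y^s),$$

$$D_s(x)=f(x)-f(y^s)-(g^s,x-y^s)\ge0,\qquad P_s=\frac{\rho_s}2D_s(x^*)+\pi_sD_s(x^s).$$

**Lemma 2.** *For every $p\in[-1/2,1/2]$,*

$$A_{s+1}\Delta_{s+1}-A_s\Delta_s+P_s\le(1-p)u_s+\frac{p^2}8-\rho_s(\chi_s+\psi_s)+4\beta_s^2(\chi_s^2+\psi_s^2). \tag{2.8}$$

*Proof.* By convexity and Step 4,

$$A_{s+1}\Delta_{s+1}-A_s\Delta_s\le\frac{\rho_s}2[f(y^s)-f(x^*)]+\pi_s[f(y^s)-f(x^s)].$$

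Step 2 gives $A_s(y^s-x^s)=2\beta_s(z^s-y^s)$, and so $\pi_s(y^s-x^s)=(1+q_s)\rho_s(z^s-y^s)$. Also $(g^s,y^s-x^*)\ge0$ and $1-p\ge1/2$. Hence the left side of (2.8) is at most

$$(1-p)\rho_s(g^s,y^s-x^*)+(1+q_s)\rho_s(g^s,z^s-y^s).$$

Substitute $g^s=\xi^s-\zeta^s$ and put $b=(a^s,y^s-z^s)$. The last expression becomes

$$(1-p)u_s-(p+q_s)b-\rho_s(\chi_s+\psi_s)+p\rho_s\chi_s-q_s\rho_s\psi_s .$$

The number $q_s$ is the projection of $8b$ onto an interval containing $-p$. Therefore $(8b-q_s)(-p-q_s)\le0$, which gives

$$-(p+q_s)b\le-\frac{(p+q_s)q_s}8\le\frac{p^2-q_s^2}{16}.$$

Finally, $p\rho_s\chi_s\le p^2/16+4\beta_s^2\chi_s^2$ and $-q_s\rho_s\psi_s\le q_s^2/16+4\beta_s^2\psi_s^2$. These three inequalities give (2.8).

**Lemma 3.** *For $s\ge1$,*

$$\kappa_s^2\|g^s-g^{s-1}\|_*^2\le8M^2\kappa_s^2+256L\beta(P_s+P_{s-1}).$$

*Proof.* Let $x\in X$. Add the inequalities

$$f(x+v)\ge f(x)-D_s(x)+(g^s,v),\qquad f(x-v)\ge f(x)-D_{s-1}(x)-(g^{s-1},v)$$

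and use (2.2). For all $v$ this gives

$$(g^s-g^{s-1},v)\le D_s(x)+D_{s-1}(x)+L\|v\|_Q^2+2M\|v\|_Q.$$

Optimizing over $v$ and squaring, we obtain

$$\|g^s-g^{s-1}\|_*^2\le8M^2+8L[D_s(x)+D_{s-1}(x)].$$

It remains to find $x\in X$ with $\kappa_s^2D_l(x)\le32\beta P_l$ for both $l=s-1$ and $l=s$.

If $k_{s-1}=1$, then $\kappa_s\le\beta$, so $\kappa_s^2\le\beta\rho_l$, and $x=x^*$ is suitable.

If $k_{s-1}\ge2$, the preceding full iterations give $A_l\ge\beta k_l(k_l-1)/4\ge\beta_l^2/(8\beta)$. Therefore

$$\pi_l\ge\frac{\rho_lA_l}{4\beta_l}\ge\frac{\kappa_s^2}{32\beta}.$$

The function $D_{s-1}$ is convex, non-negative and zero at $y^{s-1}$, and $x^s\in[x^{s-1},y^{s-1}]$. Hence $D_{s-1}(x^s)\le D_{s-1}(x^{s-1})$, and $x=x^s$ is suitable. This proves the lemma.

We return to the theorem. Since $\kappa_s\le\beta_s\le N\beta$ and $\|\cdot\|_*\le\|\cdot\|$, Lemma 3 gives

$$\frac{17}\alpha\sum_{s=1}^{t-1}\|d^s\|_*^2\le\frac{51}\alpha\sum_{s=0}^{t-1}\Big[512L\beta P_s+(N\beta)^2(8M^2+2\|\zeta^s\|^2)\Big]. \tag{2.9}$$

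By (2.3), $L\beta/\alpha\le10LR^2/(\varepsilon N^2)\le10/C^2$. For large $C$, the coefficient of $P_s$ in (2.9) is therefore at most 1.

Put $\delta=\eta^2/18$. Let $\iota_s$ be the indicator of a short iteration, and let $J_t=\sum_{s<t}\iota_s$. Then $|a^s|_s^2/6\ge3\delta\iota_s$. The multiplier $\rho_s$ depends on the current noise, but it differs from the $\mathcal F_s$-measurable number $\beta_s$ only at short iterations. Thus

$$-\rho_s(\chi_s+\psi_s)\le-\beta_s(\chi_s+\psi_s)+\delta\iota_s+\frac{\beta_s^2(\chi_s+\psi_s)^2}{4\delta}. \tag{2.10}$$

Sum (2.8) with $p=p_s$, and apply (2.4), (2.9) and (2.10). With an absolute constant $c$,

$$A_t\Delta_t+2\delta J_t\le88B-\sum_{s<t}\beta_s(\chi_s+\psi_s)+\sum_{s<t}Z_s, \tag{2.11}$$

$$Z_s=c(N\beta)^2\Big[\chi_s^2+\psi_s^2+\frac{M^2+\|\zeta^s\|^2}\alpha\Big].$$

The numbers $p_s$, which depend on later observations, no longer appear.

The vectors $y^s-x^*$ and $z^s-y^s$ are $\mathcal F_s$-measurable, and their norms are at most $5R$ and $8R$. By (2.1), the first sum in (2.11) consists of martingale differences. For another absolute constant $c'$ and $C\ge c'$, conditions (2.1) and (2.3) give

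$$\mathrm E(Z_s|\mathcal F_s)\le\frac{c'BR^2(M^2+\sigma^2+B\sigma_1^2)}{\varepsilon^2N^2}\le\frac BN .$$

Take the bounded stopping time $t=\min\{T,m\}$, and note that $t\le N+J_t$. If $C\ge89/\delta$, then $B/N\le\delta$. Taking expectations in (2.11) yields

$$\mathrm E(A_t\Delta_t)+\delta\,\mathrm EJ_t\le89B.$$

Both terms are non-negative. Letting $m\to\infty$, we find that $\mathrm ET\le N+89B/\delta\le2N$. In particular, $T$ is finite almost surely. After $N$ full iterations,

$$A_T\ge\beta N^2/4=100B/\varepsilon.$$

Fatou's lemma now gives $\mathrm E\Delta_T\le\varepsilon$. The theorem is proved.

*Note.* For $Q=I$ and $B=1$ we recover the order of the bound in [4]. The algorithm does not use $Q$, so the theorem applies with the most favourable admissible matrix.

**3. Optimality of the algorithm in the determinate case.** Let $\Lambda\succeq0$ be a symmetric matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Denote by $F(\Lambda,R)$ the class of differentiable convex functions on $\mathbb R^n$ that have a minimum point of norm at most $R$ and satisfy

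$$f(x+v)\le f(x)+(\nabla f(x),v)+\tfrac12(v,\Lambda v),\qquad x,v\in\mathbb R^n. \tag{3.1}$$

For twice differentiable functions, (3.1) means $\nabla^2f\preceq\Lambda$. No continuity of the Hessian is assumed. With $\ln_+t=\ln\max\{1,t\}$, put

$$\mathcal N=\inf_{L>0}\Big\{\sum_{i=1}^n\ln_+\frac{\lambda_i}L+R\sqrt{\frac L\varepsilon}\Big\}.$$

A *deterministic method* examines a sequence of points, choosing each one from the values and gradients of $f$ at the earlier ones. Its answer is counted among the examined points. A point $x$ is *$\varepsilon$-optimal* if $f(x)-\min f\le\varepsilon$.

**Theorem 2.** *1) There is a deterministic method, using $R$ and $\varepsilon$ but no information about $\Lambda$, which for every $f\in F(\Lambda,R)$ has an $\varepsilon$-optimal point among the first $C'(1+\mathcal N)$ points examined. Here $C'$ is an absolute constant.*

*2) For every deterministic method, even one that knows $\Lambda$, there is $f\in F(\Lambda,R)$ for which none of the first $\lfloor\mathcal N/64\rfloor$ points examined is $\varepsilon$-optimal.*

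*Proof.* 1) Run the algorithm from $x^0=0$ with $B=1,2,4,\dots$ and $N=CB$. Interrupt each run after at most $2N$ iterations and examine its last point $x^s$.

Choose $L$ for which the expression defining $\mathcal N$ is at most $\mathcal N+1$. Let $Q$ have the eigenvectors of $\Lambda$ and the eigenvalues $\max\{1,\lambda_i/L\}$. Then $\Lambda\preceq LQ$, so (3.1) implies (2.2) with $M=0$. Also $\ln\det Q=\sum\ln_+(\lambda_i/L)$. Condition (2.3) therefore holds once $B\ge\mathcal N+1$.

There is no randomness, so by Theorem 1 the first such run ends within $2N$ iterations at an $\varepsilon$-optimal point. The total length of the runs up to this one is $O(1+\mathcal N)$.

2) Let $N=\lfloor\mathcal N/64\rfloor\ge1$ and $L=3200\varepsilon N^2/R^2$. Since $\sqrt{3200}+\ln1000<64$, we have

$$\sum_i\ln_+(\lambda_i/L)\ge N\ln1000.$$

Let $k$ be the smaller of $N$ and the number of eigenvalues $\lambda_i\ge L$. For $i\le k$ put $m_i=1+\lfloor\log_{1000}(\lambda_i/L)\rfloor$. Then $\sum_{i\le k}m_i\ge N$. This is immediate if $k=N$, and follows from the last inequality otherwise.

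Use orthonormal coordinates in which $\Lambda$ is diagonal. Put $\omega=R/(2\sqrt k)$ and $Y=[-2\omega,2\omega]^k$. We shall construct

$$f(x)=\min_{u\in Y}\Big\{\varphi(u)+\frac12\sum_{i\le k}\lambda_i(x_i-u_i)^2\Big\}, \tag{3.2}$$

where $\varphi$ is the maximum of zero and finitely many *pieces*. Each piece is a non-constant affine function of one coordinate. Every function (3.2) is convex and satisfies (3.1). Its partial derivatives for $i\le k$ are $\lambda_i(x_i-u_i)$, where $u$ is the minimizing point.

The pieces are added in stages $j=m_1,m_1-1,\dots,1$. Put

$$I_j=\{i\le k:m_i\ge j\},\qquad \Gamma_j=25\varepsilon\cdot1000^{j-1}.$$

We maintain normalized coordinates $t_i(u)=(u_i-c_i)/\omega_i$, initially with $c_i=0$ and $\omega_i=\omega$. Stage $j$ has three parts.

a) Add the pieces $4\Gamma_j(\pm t_i-1)$ for all $i\in I_j$.

b) Answer the next $|I_j|$ points of the method. For the $\nu$-th of these points $x$, choose an index $i\in I_j$, not yet chosen in this stage, with the largest $|t_i(x)|$. Choose $\theta_i=\pm1$ so that $\theta_it_i(x)=|t_i(x)|$, and add the piece

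$$\Gamma_j(\theta_it_i+b_\nu),\qquad b_\nu=\frac12-\frac\nu{4k}\in\Big[\frac14,\frac12\Big).$$

Return the value and gradient of (3.2) for the current $\varphi$.

c) For $i\in I_j$, replace $t_i$ by $8t_i+6\theta_i$.

In all, $\sum_j|I_j|=\sum_im_i\ge N$ points are answered. If the method stops earlier, we supply arbitrary further points.

After c), the interval $|t_i|\le2$ is the former interval $-1\le\theta_it_i\le-1/2$. Hence the boxes $\{\max_i|t_i|\le2\}$ are nested in $Y$, and each is a set on which all pieces of the completed stages are non-positive. The final function thus has minimum value zero, attained at a point of norm at most $R$. It belongs to $F(\Lambda,R)$.

At stage $j$, for $i\in I_j$, we have $\omega_i=\omega8^{j-m_i}$ and $\lambda_i\ge L\,1000^{m_i-1}$. Consequently

$$\frac{4\Gamma_j}{\lambda_i\omega_i^2}\le\frac{100\varepsilon}{L\omega^2}=\frac k{8N^2}\le\frac1{8k}. \tag{3.3}$$

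Consider the $\nu$-th point $x$ of stage $j$. Let $u$ be the minimizing point in (3.2) when $x$ is answered, and put $\tau=\max_{i\le k}|t_i(u)|$. We claim that, for the current $\varphi$,

$$\varphi(u)\ge\Gamma_j(1+\tau)/24, \tag{3.4}$$

and that no later piece of stage $j$ exceeds $\varphi(u)$ at $u$. Coordinates outside $I_j$ have not yet been rescaled, so $|t_i(u)|\le2$ for them.

Suppose first that $|t_i(u)|\ge2$ for some $i\in I_j$. Then $\tau\ge2$, and $\tau$ is attained in $I_j$. The pieces from a) give $\varphi(u)\ge4\Gamma_j(\tau-1)\ge\Gamma_j(1+\tau)$, which proves both claims.

Otherwise $\tau\le2$, and every piece from an earlier stage is strictly negative at $u$, hence inactive. The constraint $u\in Y$ is also inactive in the coordinates $i\in I_j$. For these coordinates, the optimality condition in (3.2) gives $\lambda_i|x_i-u_i|\le4\Gamma_j/\omega_i$. By (3.3),

$$|t_i(x)-t_i(u)|\le\frac1{8k},\qquad i\in I_j.$$

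Let $i$ be the index chosen for $x$. The value at $u$ of the piece just added is at least

$$\Gamma_j\Big(|t_i(x)|+b_\nu-\frac1{8k}\Big)\ge\frac{\Gamma_j}8 .$$

This gives (3.4). By the choice of $i$, the value at $u$ of a later piece of the stage is at most

$$\Gamma_j\Big(|t_i(x)|+\frac1{8k}+b_\nu-\frac1{4k}\Big),$$

which proves the second claim.

Operation c) multiplies $1+|t_i|$ by at most 8. Hence a piece of stage $j-l$, $l\ge1$, has value at $u$ at most

$$4\Gamma_j(8/1000)^l(1+\tau)\le\Gamma_j(1+\tau)/24 .$$

Thus no later piece changes $\varphi(u)$. Since later pieces can only increase $\varphi$, the point $u$ remains the minimizing point in (3.2). All the answers therefore agree with the final function $f$. By (3.4), every answered point satisfies $f(x)\ge25\varepsilon/24>\varepsilon$. The theorem is proved.

**Corollary.** *The method of Theorem 2 needs*

$$O\big(1+(R^2\operatorname{tr}\Lambda/\varepsilon)^{1/3}\big)$$

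*evaluations. If $\lambda_i\le\lambda i^{-\gamma}$ for some $\gamma>0$, it needs $O\big(1+(1+\gamma)(\lambda R^2/\varepsilon)^{1/(2+\gamma)}\big)$ evaluations. The constants are absolute.*

Indeed, $\sum\ln_+(\lambda_i/L)$ is at most $\operatorname{tr}\Lambda/L$ in the first case. In the second, with $m=(\lambda/L)^{1/\gamma}$, it is at most $\gamma\int_0^m\ln(m/t)\,dt=\gamma m$. Choose $L$ so that $R\sqrt{L/\varepsilon}$ equals $\operatorname{tr}\Lambda/L$ or $m$, respectively.

For example, let $f$ be an average of logistic losses $\ln(1+e^{-(c_i,x)})$ with $\|c_i\|\le1$, having a minimum point of norm at most $R$. Then $\Lambda$ can be taken as the average of the matrices $c_ic_i^T/4$, so that $\operatorname{tr}\Lambda\le1/4$. Thus $O(1+(R^2/\varepsilon)^{1/3})$ evaluations suffice, whatever the dimension and the number of losses.

**4. Unsmooth ravines in the stochastic case.** Let $U$ be a subspace of dimension $r\ge1$, which is not known to the algorithm. We impose regularity only in the directions orthogonal to $U$:

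$$f(x+v)+f(x-v)-2f(x)\le L\|v\|^2+2M\|v\|,\qquad x\in X,\ v\perp U. \tag{4.1}$$

Condition (4.1) holds with $M=0$ if $f(x)=f_0(x)+\varphi(Vx)$, where $f_0$ has an $L$-Lipschitz gradient, the matrix $V$ has rank $r$, and $\varphi$ is any finite convex function. An exact penalty for $r$ linear constraints is of this form. Only quasigradients of the sum are observed. The condition also covers a function of two groups of variables that is $L$-smooth in one group, with no smoothness assumed in the other group or in their interaction.

**Theorem 3.** *Let $f$ be as in Section 2, let (2.1) and (4.1) hold, and let all subgradients of $f$ on $X$ have norm at most $G$. Put*

$$B=1+r\ln\Big(1+\frac{G^2R^2}{r\varepsilon^2}\Big),$$

*and let*

$$N\ge2C\Big[B+R\sqrt{\frac L\varepsilon}+\frac{(M^2+\sigma^2+B\sigma_1^2)R^2}{\varepsilon^2}\Big]. \tag{4.2}$$

*Then $\mathrm ET\le2N$ and $\mathrm Ef(x^T)-f(x^*)\le\varepsilon$.*

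*Proof.* Define

$$\tilde f(x)=\sup\{f(y)+(g,x-y):\ y\in X,\ g\in\partial f(y)\}.$$

This function is convex and $G$-Lipschitz. It does not exceed $f$, and equals $f$ on $X$. Every subgradient of $f$ at a point of $X$ is also a subgradient of $\tilde f$ there. In particular, $x^*$ minimizes $\tilde f$. Since $x^s,y^s\in X$, we may regard the algorithm as applied to $\tilde f$.

Let $Q$ be the identity on $U^\perp$ and multiplication by $\mu=1+G^2R^2/(r\varepsilon^2)$ on $U$. Then $\ln\det Q=r\ln\mu\le B$. For $x\in X$ and $v=v_U+v_\perp$ we have $\tilde f(x\pm v)\le f(x\pm v_\perp)+G\|v_U\|$. Hence (4.1) implies (2.2) for $\tilde f$, with $M+G/\sqrt\mu$ in place of $M$. Finally,

$$\frac{G^2R^2}{\mu\varepsilon^2}=r\,\frac{\mu-1}\mu\le r\ln\mu\le B.$$

Thus (4.2) implies (2.3), and Theorem 1 applies. The theorem is proved.

The steepness $G$ enters (4.2) only through the logarithm, and $n$ does not enter. Apart from the term with $\sigma_1$, the summands are the classical complexities [2] of four separate problems: unsmooth minimization in $r$ variables, and smooth, unsmooth and stochastic minimization in high dimension.

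The term with $\sigma_1$ is absorbed by the usual variance term whenever $\sigma^2/\sigma_1^2\ge B$, that is, when the noise is spread over at least $B$ directions. We claim no optimality for this term in other cases. For $r=n$, $L=M=0$ and $\sigma_1^2=\sigma^2/n$, the bound becomes $n+\sigma^2R^2/\varepsilon^2$ up to a logarithmic factor. This order was obtained in [17] under a tail condition on the noise; here only second moments are used.

**5. Realization and choice of the algorithm parameters.** The algorithm needs no line search and no auxiliary minimization. Each index enters $S_s$ at most once and leaves it at most once, so $H_s^{-1}$ can be maintained by rank-one corrections. If $n$ is large, let $V_s$ have the columns $a^l$, $l\in S_s$, and use

$$H_s^{-1}=\alpha^{-1}\big[I-V_s(\alpha I+V_s^TV_s)^{-1}V_s^T\big],$$

updating the small inverse by bordering. With the cheaper of these two representations, $T$ iterations take $O(nT^2)$ operations of exact arithmetic and $O(nT)$ storage. The small memory of the scheme in [1] is therefore not retained.

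We make three remarks on the parameters.

1. With exact subgradients, $R$ and $\varepsilon$ suffice. One doubles $B$ as in the proof of Theorem 2 and keeps the point with the least function value.

2. With noise and a prescribed $N$, one may take
$$B=\max\Big\{1,\ \frac N{2C}\min\Big\{1,\frac{\varepsilon^2}{\sigma_1^2R^2}\Big\}\Big\}.$$
This choice satisfies (2.3) whenever some choice of $B$ satisfies it with $2C$ in place of $C$. It does not use $Q$, $U$, $r$, $G$, $L$, $M$ or $\sigma$.

3. The numerical constants were chosen to shorten the proofs, and the resulting $C$ is large. The results are complexity bounds; no computing experiments are reported.
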